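# How Many Trigger Inversions Does Federated Backdoor Defense Need? Tight Exponents for Reweighting Nonconvex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Defenses such as FedGame reverse engineer a trigger from the aggregated model and use it to reweight the clients. We ask how often a dynamic attacker can defeat the best defense of this kind when the model is nonconvex. Suppose that at most a fraction $\eta<1$ of the clients is compromised, that updates have norm at most $R$, and that the attack loss is $\beta$-smooth with bounded gradient. Suppose also that the average of the benign updates meets a known tolerance in each round. Put $\kappa=\beta R^2\eta^2/\varepsilon$ and $h=\ln(1/\min\{\eta,1-\eta\})$.

We give a deterministic server against which a trigger exceeding the tolerance by $\varepsilon$ can be exhibited only $\exp(O(\kappa^2h^2))$ times in all of training, up to a polynomial factor. The bound does not depend on the number of clients, parameters, triggers or rounds. For Euclidean norms the exponent is $O(\kappa h)$. Both exponents are optimal for every $\eta$ and all large $\kappa$, among servers that output weighted averages and learn about triggers only from an inverter. A similar guarantee holds for norm-bounded ReLU networks. An attacker who must fix its trigger before seeing the weights is exponentially weaker.

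## 1 Introduction

In federated learning (FL), a server repeatedly averages model updates computed by clients [20]. Compromised clients can use their updates to plant a backdoor, so that inputs carrying a trigger receive a chosen label [3, 27].

FedGame [15] treats this as a game against a *dynamic* attacker, one who reacts to the defense. Its server inverts a trigger on the average model, scores each local model on that trigger, and averages again with the scores as weights. In experiments it tolerates 80% compromised clients. Its theorem, however, requires a strongly convex loss and assumes that the attack changes the normalized scores only by a bounded factor. This leaves the underlying question open: *can inversion and reweighting defeat every dynamic attacker on a nonconvex model, and at what cost?*

The difficulty is assigning blame. If the attack loss is convex in the parameters, a backdoored average must contain backdoored members, and multiplicative weights [18] finds good weights quickly. Without convexity this fails. A network that outputs $\theta_1\theta_2$ on the trigger is silent at $(1,0)$ and at $(0,1)$, but not at their midpoint. One of the two points may even be a benign client's model.

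We determine the cost of this difficulty up to constants in the exponent. Call it an *alarm* when a trigger is exhibited on which the server's model exceeds, by more than $\varepsilon$, a tolerance that the benign average meets. With $\kappa$ and $h$ as in the abstract, our contributions are as follows.

- **A defense for every $\eta<1$.** For bounded updates and smooth attack losses with bounded gradient, the total number of alarms is at most $\exp(O(\kappa^2h^2))$ in any norm and $\exp(O(\kappa h))$ in a Euclidean norm, up to a polynomial factor. For $\kappa\le1/160$ only the polynomial factor remains. Every aggregate includes at least a $1-\eta$ fraction of the clients.
- **Matching lower bounds.** For every $\eta$ and every $\kappa$ above a constant, both exponents are necessary for reweighting servers that learn about triggers only through alarms. The hard instances are two-layer networks.
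- **ReLU networks.** For depth $L$, product of layer norms $B$ and $\eta\ge1/2$, an inexpensive randomized rule has $\exp(O(L^3B^2h^2/\varepsilon^2))$ expected alarms. This exponent is optimal at depth two when $B/\varepsilon$ is large.
- **Static versus dynamic attackers.** In the smooth setting, an attacker who fixes its trigger before seeing the weights can be held to polynomially many alarms, times the logarithm of the horizon.

## 2 Related Work

**Defenses against Backdoors in FL.** Robust aggregation rules such as Krum [6] need a benign majority. FLTrust [9] replaces this by similarity to an update computed on trusted data, and CRFL [26] certifies predictions against attacks of bounded magnitude. FedGame [15] uses trigger inversion [23], and a later minimax defense appears in [25]. Fenaux et al. [10] break many defenses with full-information attacks and propose an empirically supported combination for benign majorities. We know of no earlier bound on the number of inversions needed to reweight nonconvex models.

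**Inversion as an Oracle.** Deciding whether a network has a backdoor is NP-hard in general [24], and Hwang and Seok [13] study the queries needed to recover a trigger. Like FedGame, we take the inverter as given. The closest model is that of Montasser, Hanneke and Srebro [21], who count calls to an attack oracle in robust learning. Their bounds depend on the complexity of the hypothesis class, whereas ours are dimension-free.

**Sampling and Correlation Rounding.** Replacing a mixed strategy by a small sample is classical [17], but the sample size grows with the logarithm of the number of constraints, which here is unbounded. Conditioning on a few variables to decorrelate the rest is correlation rounding [4, 22, 19], also used for de Finetti theorems [8]. Jain, Koehler and Risteski [14] showed that its quadratic cost is optimal. We reuse that conditioning argument. Our additions are an inequality that applies it to every smooth function (Lemma 5.3) and a pointwise density bound that turns it into a mistake bound (Lemma 5.4).

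Guessing the updates of an online learner, as our ReLU rule does, follows an idea in [5]. The quadratic form in our lower bound was inspired by forrelation [1].

## 3 Background and Threat Model

**Federated Learning.** There are $n$ clients, and $\Delta_n$ is the probability simplex. Given a global model $\Theta$ and updates $g_1,\dots,g_n$, weights $w\in\Delta_n$ produce the aggregate
$$\Theta(w)=\Theta+\sum_i w_ig_i .$$
This is the form of aggregation used by FedGame.

**Threat Model.** A fixed but unknown set of at least $(1-\eta)n$ clients is benign, where $\eta\in(0,1)$ is known. Let $u$ be uniform on this set. Then $\Theta(u)$ is what FedAvg would produce in the current round if the attackers were removed. The attackers may collude, see the benign updates, and adapt to the entire history.

**Tests.** A trigger $\delta$ with target class $y$ defines a function of the parameters, such as
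$$\psi(\Theta')=\frac1{|\mathcal D_s|}\sum_{\mathbf x\in\mathcal D_s}\phi\big(f(\Theta';\mathbf x\oplus\delta),y\big)-v .$$
Here $\mathcal D_s$ is the server's dataset, $f$ is the network, $\phi$ is a surrogate for predicting $y$, and $v$ is a tolerance. We call any such function a *test*. A validation loss can also serve as a test.

A test is *valid* if $\psi(\Theta(u))\le0$. We assume that all tests shown to the server are valid. Some promise of this kind is needed, since otherwise no weighting need pass.

## 4 Methodology

**Overview.** Since blame cannot be assigned to single clients, our main defense assigns it to committees of clients. It then turns the surviving committees into one weight vector, chosen so that any test that this vector fails is also failed by a noticeable fraction of the committees.

### 4.1 Game Formulation

The game has arbitrarily many steps, each of the following form.

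1. The opponent presents $\Theta$ and $g_1,\dots,g_n$.
2. The server chooses $w\in\Delta_n$.
3. After seeing $w$, the opponent may reveal a valid test $\psi$. There is an *alarm* if $\psi(\Theta(w))>\varepsilon$.

The opponent stands for both the attacker and the inverter. Suppose that a server has at most $M$ alarms. In each communication round, it can repeat steps 2 and 3 until its inverter finds nothing, and only then publish. Over $T$ rounds it uses at most $T+M$ inversions. If the inverter finds a violated test whenever one exists, every published model passes every test up to $\varepsilon$.

Throughout, we write
$$p=\min\{\eta,1-\eta\},\qquad h=\ln(1/p),\qquad \kappa=\beta R^2\eta^2/\varepsilon ,$$
where $\beta$ and $R$, as well as the gradient bound $G$, are defined in Assumption 5.1.

**Tracking the Smaller Side.** For $\nu\in\Delta_n$, define
$$w(\nu)=\nu\quad\text{if }\eta\ge\tfrac12,\qquad\qquad w(\nu)=\frac{\mathbf 1/n-\eta\nu}{1-\eta}\quad\text{if }\eta<\tfrac12 .$$
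Let $\mathcal C=\{\nu\in\Delta_n:\max_i\nu_i\le 1/(pn)\}$. In both cases $u=w(\nu^*)$ for some $\nu^*\in\mathcal C$. Every $\nu\in\mathcal C$ gives weights $w(\nu)\in\Delta_n$ bounded by $1/((1-\eta)n)$. A test $\psi$ *induces* the function $F(\nu)=\psi(\Theta(w(\nu)))$.

### 4.2 Solving the Game by the Defender

**Smooth Models.** Fix an integer $\ell$, specified in Appendix A.3. A *committee* is a tuple in $[n]^{4\ell}$. Each committee has a credit $\omega\in[0,1]$, initially $1$. Let $Q$ be the distribution proportional to $\omega$, and let $Q_\ell$ be its marginal on $\ell$ coordinates. For a tuple $Y$, let $\hat Y\in\Delta_n$ be its empirical distribution.

To *penalize* a function $F$, multiply the credit of each committee by the fraction of its $\ell$-element subtuples $Y$ that satisfy $F(\hat Y)\le\varepsilon/4$. This keeps $Q$ exchangeable.

**Algorithm 1.** At each step:

1. Extract a distribution $\mu$ from $Q$ by Lemma 5.4, and let $\nu$ be its one-coordinate marginal.
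2. Put $A=\{i:\nu_i>1/(pn)\}$ and $F_A(x)=2G\sum_{i\in A}(x_i-1/(pn))$. If $F_A(\nu)>\varepsilon/2$, penalize $F_A$ and return to line 1.
3. Play $w(\nu')$, where $\nu'$ is an $\ell_1$-closest point of $\mathcal C$ to $\nu$.
4. On an alarm, penalize the induced function $F$.

**ReLU Models.** Under Assumption 5.2, let $W_{l,i}$ be layer $l$ of client $i$'s local model, and let $a_l(w)$ be the activations of $\Theta(w)$ at layer $l$, with $a_0=\mathbf x$. Absolute values of matrices and vectors are entrywise. Put
$$\gamma=\frac{\varepsilon}{LB},\qquad N=\Big\lceil \frac4{\gamma^{2}}\ln\frac1{1-\eta}\Big\rceil .$$

**Algorithm 2.** Start with uniform $w$. On each alarm:

1. Draw clients $i_2,\dots,i_L$ and a sign $s$, independently and uniformly.
2. Draw an input $\mathbf x$ from the test's distribution and a uniform layer $l\in[L]$.
3. Draw a neuron $j$ of layer $l$ with probability
$$\frac{(|W_{L,i_L}|\cdots|W_{l+1,i_{l+1}}|)_j}{B_L\cdots B_{l+1}},$$
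where an empty product is $1$. Set $V_i=(W_{l,i}\,a_{l-1}(w))_j/(B_l\cdots B_1)$ for every client $i$. With the remaining probability, set $V=0$.
4. Multiply each $w_i$ by $e^{-\gamma sV_i}$ and normalize. Project in relative entropy onto $\{w\in\Delta_n:\max_i w_i\le1/((1-\eta)n)\}$.
5. After every $N$th alarm, reset $w$ to uniform.

### 4.3 Solving the Game by the Attacker

Our hard instance has groups of *key* clients, with a hidden random choice in each group. A second family of *checker* clients makes one quadratic test measure how concentrated the server's guess is on the keys.

If the guess is diffuse, this test raises an alarm and reveals nothing about the hidden choice. If the guess is concentrated, a linear test rejects it while remaining valid for all but an exponentially small fraction of the hidden choices. The server is thus forced to try specific guesses one after another.

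## 5 Theoretical Analysis

We use one of two assumptions. Neither involves convexity.

**Assumption 5.1** (Smooth Tests). For some norm on the parameters, $\|g_i\|\le R$ for all $i$. On the ball of radius $3R$ around $\Theta$, every test satisfies
$$\|\nabla\psi(\Theta')-\nabla\psi(\Theta'')\|_*\le\beta\|\Theta'-\Theta''\|,\qquad |\langle\nabla\psi(\Theta'),g_i\rangle|\le G\ \text{ for all }i,$$
where $\|\cdot\|_*$ is the dual norm and $G\ge\varepsilon$.

The server can enforce the bound $R$ by clipping. We call the norm *Euclidean* if it comes from an inner product.

**Assumption 5.2** (ReLU Tests). The network is $f(\Theta;\mathbf x)=W_L\sigma(\cdots\sigma(W_1\mathbf x))$, with ReLU activation $\sigma$, scalar output and $\|\mathbf x\|_\infty\le1$. In every local model $\Theta+g_i$, each row of layer $l$ has $\ell_1$-norm at most $B_l$, and $B=\prod_lB_l\ge\varepsilon$. Tests have the form $\psi=\mathbb E_{\mathbf x}\,\phi_{\mathbf x}(f(\cdot\,;\mathbf x))$, with a finitely supported input distribution and $1$-Lipschitz functions $\phi_{\mathbf x}$.

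For an exchangeable law $\mu$ with one-coordinate marginal $\nu$, let $\mathrm{TC}_m(\mu)=\mathrm{KL}(\mu_m\|\nu^{\otimes m})$ be the total correlation of $m$ of its coordinates.

**Lemma 5.3** (Rounding for Smooth Functions). *Suppose $\|\nabla F(x)-\nabla F(y)\|_\infty\le b\|x-y\|_1$ on $\Delta_n$. Let $\mu$ be exchangeable on $[n]^\ell$ with marginal $\nu$. For $1\le m\le\ell$,*
$$\big|\mathbb E_{Y\sim\mu}F(\hat Y)-F(\nu)\big|\le\frac{5b\,(1+\mathrm{TC}_m(\mu))}{m}.$$

*Proof sketch.* A single Taylor expansion does not suffice, because $\|\hat Y-\nu\|_1$ is typically close to $2$. We instead insert the samples one at a time. The bias of each insertion is a product of two small quantities: the dependence of the new sample on the earlier ones, and the fluctuation of the gradient. See Appendix A.1. □

**Lemma 5.4** (Extraction). *Suppose Assumption 5.1 holds. There is a number $K=O(\kappa^2h^2)$ with the following property. Let $\ell>K$, and let $Q$ be exchangeable on $[n]^{4\ell}$ with $\mathrm{KL}(Q\|\mathrm{Unif})\le(4\ell+1)h$. From $Q$ and the current updates one can compute an exchangeable $\mu$ on $[n]^\ell$, with marginal $\nu$, such that*
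$$\mu\le e^KQ_\ell\ \text{ pointwise},\qquad \big|\mathbb E_\mu F(\hat Y)-F(\nu)\big|\le\varepsilon/8\ \text{ for every induced }F .$$
*One can take $K=O(\kappa h)$ for a Euclidean norm, and $K=0$ if $\kappa\le1/160$.*

*Proof sketch.* Conditioning on a short prefix makes the total correlation constant. Discarding the tuples of large likelihood ratio gives the pointwise bound and keeps the total correlation constant. See Appendix A.2. □

**Theorem 5.5** (Guarantee for Smooth Models). *Suppose Assumption 5.1 holds. For every $\eta\in(0,1)$ and every opponent, Algorithm 1 uses weights at most $1/((1-\eta)n)$, and its total number of alarms is at most*
$$\tilde O\big((G/\varepsilon)^3h\big)\cdot\begin{cases}1&\text{if }\kappa\le1/160,\\ \exp(O(\kappa h))&\text{for a Euclidean norm},\\ \exp(O(\kappa^2h^2))&\text{for any norm}.\end{cases}$$
*Here $\tilde O$ hides one logarithm of $G/\varepsilon$ and $h$.*

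*Proof sketch.* Each penalty removes at least a fraction $e^{-K}\varepsilon/(16G)$ of the total credit. Committees drawn from $\nu^*$ keep half of their credit on average. See Appendix A.3. □

**Theorem 5.6** (Guarantee for ReLU Networks). *Suppose Assumption 5.2 holds. Algorithm 2 uses weights at most $1/((1-\eta)n)$, and its expected total number of alarms is at most $2N\big(2(1-\eta)^{1-L}\big)^N$. For $\eta\ge1/2$ this is $\exp(O(L^3B^2h^2/\varepsilon^2))$.*

*Proof sketch.* If the drawn clients are benign and the sign is right, the update moves toward $u$ in expectation. A run of $N$ such guesses has probability bounded below independently of $n$. See Appendix A.4. □

**Theorem 5.7** (Lower Bound). *There is an absolute constant $C$ such that the following holds for all $\eta\in(0,1)$, $\kappa\ge C$ and $G\ge12\beta R^2$. There are a two-layer network, a norm, $n\le(\kappa/p)^C$ fixed updates, a random benign set and an opponent obeying Assumption 5.1 with this property: every randomized server has, with probability at least $1/2$, an alarm at each of the first $\exp(\kappa^2h^2/C)$ steps.*

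*With a Euclidean norm, the same holds for $\exp(\kappa h/C)$ steps. Under Assumption 5.2 with $L=2$, $\eta\ge1/2$ and $B/\varepsilon\ge C$, an opponent likewise forces $\exp(B^2h^2/(C\varepsilon^2))$ alarms with probability at least $1/2$.*

*Proof sketch.* We implement Section 4.3. The opponent's replies depend only on the server's weights, and each reply is invalid with exponentially small probability. See Appendix A.5. □

Since the updates are fixed, this lower bound already applies to the inversions within a single communication round.

**Corollary 5.8** (Value of the Game). *Let $M^*$ be the least worst-case expected number of alarms under Assumption 5.1, with the worst case taken over all numbers of clients, models and horizons. If $G=12\beta R^2$ and $\kappa$ exceeds an absolute constant, then uniformly in $\eta\in(0,1)$,*
$$\ln M^*=\Theta(\kappa^2h^2)\ \text{ over all norms},\qquad \ln M^*=\Theta(\kappa h)\ \text{ over Euclidean norms}.$$

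*Proof.* We have $G/\varepsilon=12\kappa/\eta^2$ and $\ln(1/\eta)\le h$. So the polynomial factor in Theorem 5.5 is $e^{O(\kappa h)}$, and Theorem 5.7 gives the lower bounds. □

**Proposition 5.9** (Static Triggers). *Suppose Assumption 5.1 holds, and that at each step the opponent fixes its test before seeing $w$ and reveals it afterwards. Then a randomized server, whose weights are not capped, has*
$$O\big(h\,[(G/\varepsilon)^2\ln(2T)+\beta R^2/\varepsilon]\big)$$
*expected alarms in $T$ steps.*

The proof is in Appendix A.6. Fix $\eta$, $\beta$, $R$ and $G=12\beta R^2$. A dynamic opponent can then win all of the first $T=\exp(\Theta(\varepsilon^{-2}))$ steps with probability at least $1/2$. A static one can be held to $O(\varepsilon^{-4})$ of them in expectation.

## 6 Conclusion and Future Work

Under either regularity assumption, inversion and reweighting withstand any fraction $\eta<1$ of dynamic attackers, at a total cost that does not grow with the federation or with the length of training. For smooth models the cost is governed by $\kappa$. It is polynomial when the update norm is at most a small multiple of $\sqrt{\varepsilon/\beta}/\eta$, and exponential in the worst case well above that scale.

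The results have several limits.

- The benchmark is the benign average in each round, not a separate attack-free training run.
- The guarantees concern the tests that the inverter can find. We do not study generalization from the server's data.
- Algorithm 1 takes time $n^{O(\ell)}$, although Algorithm 2 needs only a forward pass, $n$ inner products and a projection per alarm.
- The lower bound uses worst-case benign updates and an inverter that need not return the strongest trigger.

It would be useful to know whether statistical assumptions on the benign updates reduce the exponent, and how the optimal exponent for ReLU networks depends on depth.

## A Complete Proofs

We use three standard facts [7, 16].

- **(F1)** $\mathbb E_Pg\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^g$.
- **(F2)** Let $g$ be a function of $k$ independent variables, each of which can change it by at most $a$. Then $\ln\mathbb Ee^{\lambda(g-\mathbb Eg)}\le\lambda^2ka^2/8$ for all $\lambda$, and $\Pr[g-\mathbb Eg>x]\le e^{-2x^2/(ka^2)}$ for $x>0$.
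- **(F3)** If $\ln\mathbb Ee^{\lambda\xi}\le\lambda^2v/2$ for all $\lambda$, then $\mathbb Ee^{\xi^2/(4v)}\le\sqrt2$.

We also record the regularity of induced functions under Assumption 5.1. Let $c=\min\{1,\eta/(1-\eta)\}\in[\eta,2\eta]$. For $\nu\in\Delta_n$ we have $\|w(\nu)\|_1\le3$, so $\Theta(w(\nu))$ lies in the ball of the assumption. Moreover, $\partial_iF=\pm c\langle\nabla\psi,g_i\rangle$. Hence $F$ is $G$-Lipschitz in $\ell_1$, and
$$\|\nabla F(x)-\nabla F(y)\|_\infty\le b\|x-y\|_1,\qquad b:=c^2\beta R^2\in[\kappa\varepsilon,4\kappa\varepsilon].\tag{1}$$

### A.1 Proof of Lemma 5.3

We may assume $b>0$. Smoothness gives
$$|F(y)-F(x)-\langle\nabla F(x),y-x\rangle|\le\tfrac b2\|y-x\|_1^2.\tag{2}$$

**From $\ell$ samples to $m$.** Let $\hat Y_k$ be the empirical distribution of $Y_1,\dots,Y_k$. Exchangeability gives $\mathbb E[\hat Y_k\mid\hat Y_{k+1}]=\hat Y_{k+1}$, and $\|\hat Y_k-\hat Y_{k+1}\|_1\le2/(k+1)$. Expanding (2) around $\hat Y_{k+1}$ and summing,
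$$|\mathbb EF(\hat Y_m)-\mathbb EF(\hat Y_\ell)|\le\sum_{k\ge m}\frac{2b}{(k+1)^2}\le\frac{2b}m.\tag{3}$$

**Inserting the samples.** Let $z_j=\nu+\frac1m\sum_{a\le j}(e_{Y_a}-\nu)\in\Delta_n$, so that $z_0=\nu$ and $z_m=\hat Y_m$. Define
$$\xi_j(i)=\partial_iF(z_{j-1})-\mathbb E_{\nu^{\otimes m}}\,\partial_iF(z_{j-1}),\qquad\bar\xi_j=\sum_i\nu_i\xi_j(i).$$
Apply (2) to each increment $z_j-z_{j-1}$, which has norm at most $2/m$. The deterministic term subtracted in $\xi_j$ contributes nothing in expectation, because $Y_j$ has law $\nu$. Therefore
$$\Big|\mathbb E_\mu F(\hat Y_m)-F(\nu)-\frac1m\sum_{j=1}^m\mathbb E_\mu[\xi_j(Y_j)-\bar\xi_j]\Big|\le\frac{2b}m.\tag{4}$$

**Fluctuation of the gradient.** Write $\mathrm{TC}=\mathrm{TC}_m(\mu)$. For fixed $i$, changing one sample changes $\xi_j(i)$ by at most $2b/m$. By (F2) and (F3), $\mathbb E_{\nu^{\otimes m}}\exp(m\xi_j(i)^2/(4b^2))\le\sqrt2$. Then (F1) gives
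$$\mathbb E_\mu\,\xi_j(i)^2\le\frac{4b^2}m\big(\mathrm{TC}+\tfrac12\ln2\big).\tag{5}$$

**Dependence on the past.** Fix $Y_{<j}$, and let $P_j$ be the conditional law of $Y_j$. Since $|\xi_j(i)|\le2b$, the functions $g=\pm(\xi_j-\bar\xi_j)/(4b)$ are bounded by $1$ and have $\nu$-mean zero. Using (F1) and $e^x\le1+x+x^2$ for $|x|\le1$,
$$\big|\mathbb E_{i\sim P_j}\xi_j(i)-\bar\xi_j\big|\le4b\,\mathrm{KL}(P_j\|\nu)+\frac1{4b}\sum_i\nu_i\xi_j(i)^2 .$$
The chain rule gives $\sum_j\mathbb E\,\mathrm{KL}(P_j\|\nu)=\mathrm{TC}$. Together with (5), this bounds the average over $j$ in (4) by $\frac bm(5\,\mathrm{TC}+\frac12\ln2)$ in absolute value. Adding the errors in (3) and (4) proves the lemma. □

### A.2 Proof of Lemma 5.4

If $b\le\varepsilon/40$, take $\mu=Q_\ell$ and $K=0$, and apply Lemma 5.3 with $m=1$. By (1), this covers $\kappa\le1/160$. Otherwise, put $m=\lceil280b/\varepsilon\rceil=O(\kappa)$.

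**Entropy budget.** Let $X\sim Q$ and $D_k=\ln n-H(X_k\mid X_{<k})$. By exchangeability, the $D_k$ are nondecreasing. They are nonnegative and sum to at most $(4\ell+1)h$. Thus $D_k\le2h$ for $k\le2\ell$.

For $j\le\ell$, let $Q^x$ be the law of $Y=(X_{j+1},\dots,X_{j+\ell})$ given $X_{\le j}=x$. It is exchangeable, and
$$\mathbb E_x\mathrm{KL}(Q^x\|Q_\ell)=I(X_{\le j};Y)=\sum_{a=1}^j(D_{\ell+a}-D_a)\le2hj.\tag{6}$$

**Truncation.** Suppose $\mathrm{KL}(Q^x\|Q_\ell)\le k$. Under $Q^x$, the negative part of $\ln(Q^x/Q_\ell)$ has mean at most $1$, so the positive part has mean at most $k+1$. By Markov's inequality, the symmetric event $E=\{\ln(Q^x/Q_\ell)\le2k+2\}$ has probability $\theta\ge1/2$. Hence $\mu=Q^x(\cdot\mid E)$ is exchangeable, and
$$\mu\le2Q^x,\qquad\mu\le e^{2k+3}Q_\ell.\tag{7}$$

**Arbitrary norms.** Put $r=\lceil2mh\rceil$ and $K=8hrm+3=O(\kappa^2h^2)$. Since $\ell>K$, we have $rm\le\ell$. For a prefix of length $j$,
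$$\mathbb E_x\mathrm{TC}_m(Q^x)=\sum_{a=1}^m(D_{j+a}-D_{j+1})\le m(D_{j+m}-D_{j+1}).$$
Over $j=0,m,\dots,(r-1)m$, the right sides sum to at most $2mh\le r$. So one of them is at most $1$. For that $j$, (6) shows that
$$\mathrm{TC}_m(Q^x)+\frac{\mathrm{KL}(Q^x\|Q_\ell)}{2hrm}$$
has mean at most $2$. Choose $x$ with $\mathrm{TC}_m(Q^x)\le2$ and $\mathrm{KL}(Q^x\|Q_\ell)\le4hrm$, and truncate. Then $\mu\le e^KQ_\ell$.

Let $\Pi$ be the $m$-fold product of the marginal of $Q^x$. Let $\mu'=Q^x(\cdot\mid E^c)$, omitting its term below if $\theta=1$. Under $Q^x$,
$$\theta\,\mathrm{KL}(\mu_m\|\Pi)+(1-\theta)\,\mathrm{KL}(\mu'_m\|\Pi)=\mathrm{TC}_m(Q^x)+I(\mathbf 1_E;Y_{\le m})\le2+\ln2 .$$
Among product measures, $\mathrm{KL}(\mu_m\|\cdot)$ is minimized by the product of the marginals of $\mu$. Hence $\mathrm{TC}_m(\mu)\le2(2+\ln2)<6$. Lemma 5.3 bounds the error by $35b/m\le\varepsilon/8$.

**Euclidean norms.** Put $K=8hm+3=O(\kappa h)$ and $j=m\le\ell$. Let $\bar g(\cdot)$ denote the average update over a tuple. Exchangeability gives
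$$\mathbb E\|\bar g(X_{\le m})-\bar g(Y)\|^2=\Big(\frac1m+\frac1\ell\Big)\big(\mathbb E\|g_{X_1}\|^2-\mathbb E\langle g_{X_1},g_{X_2}\rangle\big)\le\frac{4R^2}m .$$
By this and (6), some $x$ has $\mathbb E_{Q^x}\|\bar g(x)-\bar g(Y)\|^2\le8R^2/m$ and $\mathrm{KL}(Q^x\|Q_\ell)\le4hm$. Truncate. By (7), $\mu\le e^KQ_\ell$, and the variance of $\bar g(Y)$ under $\mu$ is at most $16R^2/m$.

Now expand $\psi$ around $\Theta(w(\nu))$. The linear term has mean zero, and the remainder has mean at most $\frac12\beta c^2\cdot16R^2/m=8b/m\le\varepsilon/8$ in absolute value.

In every case $\mu$ is found by a finite search that does not involve the test. □

### A.3 Proof of Theorem 5.5

Put $\Gamma=G/\varepsilon\ge1$ and $M=16\Gamma e^K(4\ell+1)h$. Let $\ell$ be the least positive integer with $\ell\ge128\Gamma^2\ln(2M+2)$. Then $\ell>K$ and $\ell=O(\Gamma^2(1+K+\ln(\Gamma(1+h))))$, so $M=\tilde O(\Gamma^3h)\,e^{2K}$. In each case of Appendix A.2, $\ell>K$ also gives $5b/\ell\le\varepsilon/8$.

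We show that there are at most $M$ penalties. This bounds the alarms and shows that the loop in line 2 terminates.

**Penalized functions.** Every penalized $F$ is $G$-Lipschitz on $\Delta_n$ and satisfies
$$F(\nu^*)\le0,\qquad F(\nu)>\varepsilon/2.\tag{8}$$
For $F_A$, this follows from line 2 and $\nu^*\in\mathcal C$. In line 3, moving the excess mass of $\nu$ to coordinates below the cap shows that $G\|\nu-\nu'\|_1\le F_A(\nu)\le\varepsilon/2$. An alarm means $F(\nu')>\varepsilon$, so (8) follows. The bound on the weights holds because $\nu'\in\mathcal C$.

**Credit survives.** Let $Z$ be the mean of $\omega$ under the uniform distribution. If $Y\sim(\nu^*)^{\otimes\ell}$, then Lemma 5.3 and (8) give $\mathbb EF(\hat Y)\le5b/\ell\le\varepsilon/8$. One sample changes $F(\hat Y)$ by at most $2G/\ell$, so (F2) gives
$$\Pr[F(\hat Y)>\varepsilon/4]\le e^{-\ell/(128\Gamma^2)}.\tag{9}$$
The right side is at most $1/(2M+2)$. The tuple $Y$ exists only in the analysis, so the adaptive choice of $F$ does not matter.

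Since $\prod_k(1-x_k)\ge1-\sum_kx_k$ for $x_k\in[0,1]$, after at most $M+1$ penalties the mean of $\omega$ under $(\nu^*)^{\otimes4\ell}$ is at least $1/2$. As $\nu_i^*\le1/(pn)$,
$$Z\ge p^{4\ell}/2\ge e^{-(4\ell+1)h}.\tag{10}$$
Since $\omega\le1$, we get $\mathrm{KL}(Q\|\mathrm{Unif})\le\ln(1/Z)\le(4\ell+1)h$. So Lemma 5.4 applies throughout this period.

**Credit decreases.** By (8) and Lemma 5.4, $\mathbb E_\mu F(\hat Y)>3\varepsilon/8$. For the affine function $F_A$ this holds because its mean is exactly $F_A(\nu)$. Also $F\le2G$ on $\Delta_n$. Hence
$$\mu\big(F(\hat Y)>\varepsilon/4\big)\ge\frac1{16\Gamma},\qquad Q_\ell\big(F(\hat Y)>\varepsilon/4\big)\ge\frac{e^{-K}}{16\Gamma}.$$
A penalty multiplies $Z$ by exactly $1-Q_\ell(F(\hat Y)>\varepsilon/4)$. After $\lfloor M\rfloor+1$ penalties we would have $Z<e^{-(4\ell+1)h}$, contradicting (10). □

### A.4 Proof of Theorem 5.6

Write $W_l(w)=\sum_iw_iW_{l,i}$. Its rows have $\ell_1$-norm at most $B_l$. So $\|a_l(w)\|_\infty\le B_1\cdots B_l$, and $V\in[-1,1]^n$.

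**An alarm yields a direction.** Fix an input, and put $d_l=|(W_l(u)-W_l(w))\,a_{l-1}(w)|$. Let $a_L$ denote the output. Since $\sigma$ is $1$-Lipschitz,
$$|a_l(u)-a_l(w)|\le|W_l(u)|\,|a_{l-1}(u)-a_{l-1}(w)|+d_l .$$
Unroll this recursion and use $|W_l(u)|\le\mathbb E_{i\sim u}|W_{l,i}|$. For independent $i_2,\dots,i_L\sim u$,
$$|a_L(u)-a_L(w)|\le\sum_{l=1}^L\mathbb E\,|W_{L,i_L}|\cdots|W_{l+1,i_{l+1}}|\,d_l .$$
Averaged over the input, the right side equals $LB\,\mathbb E|\langle V,w-u\rangle|$, where $V$ is generated by lines 2 and 3 from these clients. On an alarm, $\psi(\Theta(w))-\psi(\Theta(u))>\varepsilon$. Therefore
$$\mathbb E|\langle V,w-u\rangle|>\gamma\qquad\text{when }i_2,\dots,i_L\sim u.\tag{11}$$

**A guided process.** Call the period between consecutive resets a *trial*. Fix the opponent's strategy and the history before a trial. In the *guided* version of the trial, the clients in line 1 are drawn from $u$, and $s$ is the sign of $\langle V,w-u\rangle$, with ties broken as $+1$.

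Let $w^+$ be the updated weights. Projection in relative entropy onto a convex set containing $u$ does not increase $\mathrm{KL}(u\|\cdot)$ [11]. With Hoeffding's lemma, this gives
$$\mathrm{KL}(u\|w^+)\le\mathrm{KL}(u\|w)-\gamma s\langle V,w-u\rangle+\gamma^2/2 .$$
By (11), each guided alarm lowers this nonnegative potential by at least $\gamma^2/2$ in conditional expectation. Its initial value is at most $\ln\frac1{1-\eta}$. So the guided trial has at most $N/2$ alarms in expectation. With probability at least $1/2$, it never reaches $N$ alarms.

**Change of measure.** At each alarm, every outcome of the server's draws is at most $\rho=2(1-\eta)^{1-L}$ times as likely in the guided process as in the real one. All other transition probabilities agree. Thus, whatever the earlier history, a real trial never reaches $N$ alarms with probability at least $\rho^{-N}/2$.

The expected number of trials is therefore at most $2\rho^N$, and each has at most $N$ alarms. For $\eta\ge1/2$, we have $\rho\le e^{Lh}$ and $N=O(L^2B^2h/\varepsilon^2)$. □

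### A.5 Proof of Theorem 5.7

We first prove a bound for an abstract game, and then realize that game with a network.

**Lemma A.1.** *Let $q=2^k\ge2$ and $0<\tau<1/200$. There are $n\le(q/\tau)^{O(1)}$, a matrix $J\in[-2,2]^{n\times n}$ and a random set $S\subset[n]$ of size $n/q$ with the following property. Let $\nu_S$ be uniform on $S$. To every $\nu\in\mathbb R^n$ with sum $1$ one can assign, independently of $S$, a function*
$$F(\xi)=x_0\,\xi^\top J\xi+\langle t,\xi\rangle+t_0,\qquad x_0\in\{0,1\},\quad\|t\|_\infty\le1,\quad|t_0|\le2,$$
*such that $F(\nu)>\tau$ and $\Pr_S[F(\nu_S)>0]\le\exp(-\Omega(k^2/\tau^2))$. The same holds with $J=-I$ and the bound $\exp(-\Omega(k/\tau))$.*

*Proof.* Put $r=\lfloor(60\tau)^{-2}\rfloor$ and $s=kr$. Split $[s]$ into $k$ parts of size $r$. For a vector $d$ indexed by $[s]\times[q]$, let $d^{(l)}$ be its restriction to part $l$.

Take sign vectors $\chi_1,\dots,\chi_M\in\{\pm1\}^{[s]\times[q]}$ whose coordinates are unbiased and $4$-wise independent under a uniform index. Such a family exists with $M=(sq)^{O(1)}$ [2]. By repeating it, we may assume that $s$ divides $M$. For $z\in\{\pm1\}^k$, let $\chi_{j,z}$ be $\chi_j$ with part $l$ multiplied by $z_l$.

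**Clients.** There are $n=2Mq$ clients. Each pair $(a,i)\in[s]\times[q]$ is the type of $M/s$ *key* clients. Each pair $(j,z)\in[M]\times\{\pm1\}^k$ is one *checker* client. The entry of $J$ in the row of checker $(j,z)$ and the column of a key of type $(a,i)$ is
$$-\Big(\chi_{j,z}(a,i)-\frac1q\sum_{i'}\chi_{j,z}(a,i')\Big).$$
All other entries are zero. Write $\Phi(\xi)=-\xi^\top J\xi$.

Let $\mathcal P$ be the polytope of nonnegative vectors that give mass $1/(2s)$ to each key group $a$ and mass $1/(2M)$ to each checker group $j$. A point $\xi\in\mathcal P$ determines conditional distributions $\pi_a$ on $[q]$ and $\varrho_j$ on $\{\pm1\}^k$. With $d(a,i)=\pi_a(i)-1/q$,
$$\Phi(\xi)=\frac1{4s}\,\mathbb E_j\sum_z\varrho_j(z)\langle\chi_{j,z},d\rangle\le\frac1{4s}\sum_{l=1}^k\mathbb E_j|\langle\chi_j,d^{(l)}\rangle|.\tag{12}$$
Equality holds when each $\varrho_j$ is supported on a maximizing $z$.

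The variable $\langle\chi_j,d^{(l)}\rangle$ has second moment $\|d^{(l)}\|_2^2$ and fourth moment at most $3\|d^{(l)}\|_2^4$. By Hölder's inequality,
$$\|d^{(l)}\|_2/\sqrt3\le\mathbb E_j|\langle\chi_j,d^{(l)}\rangle|\le\|d^{(l)}\|_2.\tag{13}$$
In particular, $\Phi(\xi)\le\sqrt k\,\|d\|_2/(4s)$ on $\mathcal P$.

**The hidden set.** Draw $y_1,\dots,y_s\in[q]$ independently and uniformly. Put all keys of the types $(a,y_a)$ into $S$. For each $j$, add one checker $(j,z)$ maximizing $\langle\chi_{j,z},d\rangle$ for the resulting $d$.

Then $|S|=2M=n/q$ and $\nu_S\in\mathcal P$. Each part has $\|d^{(l)}\|_2^2=r(1-1/q)\ge r/2$. So (12) and (13) give
$$\Phi(\nu_S)\ge\frac1{4\sqrt{6r}}\ge\frac1{10\sqrt r}.\tag{14}$$

**The reply to $\nu$.** Use the first of the following cases that applies.

*Case 1: the $\ell_1$-distance from $\nu$ to $\mathcal P$ exceeds $\tau$.* By duality, some $t$ with $\|t\|_\infty\le1$ makes $F=\langle t,\cdot\rangle-\max_{\mathcal P}\langle t,\cdot\rangle$ exceed $\tau$ at $\nu$. We always have $F(\nu_S)\le0$.

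*Case 2: $F_0=1/(10\sqrt r)-\Phi$ exceeds $\tau$ at $\nu$.* Reply with $F_0$. By (14), we always have $F_0(\nu_S)\le0$.

*Case 3: otherwise.* Take $\nu'\in\mathcal P$ with $\|\nu-\nu'\|_1\le\tau$, and let $\pi$ and $d$ belong to $\nu'$. The entries of $J$ are bounded by $2$, and $\nu'$ gives mass $1/2$ to keys and to checkers. Hence $|\Phi(\nu)-\Phi(\nu')|\le\tau+\tau^2/2\le2\tau$. Since $\tau\le1/(60\sqrt r)$,
$$\frac{\sqrt k\,\|d\|_2}{4s}\ge\Phi(\nu')\ge\frac1{10\sqrt r}-3\tau\ge\frac1{20\sqrt r}.$$
Thus $\|d\|_2^2\ge s/25$. Writing $\xi(a,i)$ for the total mass on keys of type $(a,i)$, reply with
$$F(\xi)=\sum_{a,i}d(a,i)\,\xi(a,i)-\frac1{100}.$$
Then $F(\nu')=\|d\|_2^2/(2s)-1/100\ge1/100$, so $F(\nu)\ge1/100-\tau>\tau$.

On the other hand, $F(\nu_S)>0$ means that $\frac1s\sum_a\pi_a(y_a)>\frac1q+\frac1{50}$. The summands are independent, lie in $[0,1]$ and have mean $1/q$. By Hoeffding's bound [12], this has probability at most $\exp(-s\cdot\mathrm{kl})$, where $\mathrm{kl}$ is the relative entropy between Bernoulli laws with means $\frac1q+\frac1{50}$ and $\frac1q$.

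Pinsker's inequality gives $\mathrm{kl}\ge2/2500$, and the definition gives $\mathrm{kl}\ge(k/50-1)\ln2$. So $\mathrm{kl}=\Omega(k)$, and the exponent is $\Omega(ks)=\Omega(k^2/\tau^2)$.

**The case $J=-I$.** Put $s=\lfloor1/(16\tau)\rfloor$. Use one key of each type and no checkers, so $n=sq$. Let $\mathcal P$ give mass $1/s$ to each key group. Case 1 is unchanged. In Case 2 use
$$F_0(\xi)=\frac1{2s}+\frac1n-\xi^\top\xi ,$$
which equals $\frac1{2s}-\|\xi-\mathbf 1/n\|_2^2$ for vectors with sum $1$. Here $F_0(\nu_S)=\frac1{2s}-\frac{1-1/q}s\le0$.

In Case 3 we have $|F_0(\nu)-F_0(\nu')|\le3\tau$. So $\|d\|_2^2/s^2\ge\frac1{2s}-4\tau\ge\frac1{4s}$, and again $\|d\|_2^2\ge s/25$. Reply with $\frac12\sum_{a,i}d(a,i)\xi(a,i)-\frac1{100}$. The same calculation gives the exponent $\Omega(ks)=\Omega(k/\tau)$. □

**Choosing the benign set.** Let $w$ be the server's weights.

- If $\eta\ge1/2$, let $q$ be the largest power of two that is at most $1/p$. Let $S$ be the benign set, and put $\nu=w$ and $\bar c=1$.
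- If $\eta<1/2$, let $q$ be the smallest power of two that is at least $1/p$. Let $S$ be the compromised set, and put $\nu=q\mathbf 1/n-(q-1)w$ and $\bar c=1/(q-1)$.

In both cases at most $\eta n$ clients are compromised, $k=\Theta(h)$, and $\bar c\in[\eta/2,2\eta]$. The weights $w=u$ correspond to $\nu=\nu_S$.

Moreover, $\bar c\le1$ and $\bar c\nu=\pm w+v$ for a fixed vector $v$ with $\|v\|_1\le2$. Expand, and absorb constants using $\sum_iw_i=1$. Every reply of Lemma A.1 then satisfies
$$\bar c^2F(\nu)=x_0\,w^\top Jw+24\langle x,w\rangle\tag{15}$$
identically in $w$, for some $x\in[-1,1]^n$.

**The network.** For parameters $\theta_1,\theta_2,\theta_3\in\mathbb R^n$ and input $(x_0,x)$, define
$$f=x_0\langle\theta_1,\theta_2\rangle+24\langle\theta_3,x\rangle .$$
Let $\Theta=0$ and $g_i=(e_i,Je_i,e_i)$. These updates do not depend on $S$. The output of $\Theta(w)$ on the input $(x_0,x)$ is the right side of (15). Our tests are $\lambda$ times the output on one input, with $\lambda$ chosen as follows.

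- *Arbitrary norm.* For the norm $\max\{\|\theta_1\|_1,\|\theta_2\|_\infty,\|\theta_3\|_1\}$, the output has constants $(\beta,R,G)=(2,2,42)$. Rescale the norm and take $\lambda=\beta R^2/8$.
- *Euclidean norm.* With $J=-I$, the constants are $(1,\sqrt3,32)$. Rescale the norm and take $\lambda=\beta R^2/3$.
- *ReLU.* The identity $t=\sigma(t)-\sigma(-t)$ writes $f$ as a two-layer ReLU network whose weights are affine in $(\theta_1,\theta_2,\theta_3)$. Each local model has $B_1=2$ and $B_2=50$. Scale the last layer by $\lambda=B/100$.

In the first two cases, Assumption 5.1 holds with the prescribed $\beta$ and $R$ and any $G\ge12\beta R^2$. Put $\tau=\varepsilon/(\lambda\bar c^2)$. This is $\Theta(1/\kappa)$ in the first two cases and $100\varepsilon/B$ in the third, so it is below $1/200$ for large $C$. A reply with $F(\nu)>\tau$ and $F(\nu_S)\le0$ is exactly a valid test that raises an alarm.

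**Counting alarms.** The opponent gives the reply of Lemma A.1 as long as it is valid, and is silent afterwards. Fix the server's randomness, and consider the run in which every reply is given. This run does not depend on $S$.

Let $\zeta$ be the probability bound of Lemma A.1. By a union bound, the first $\lfloor1/(2\zeta)\rfloor$ replies of that run are all valid with probability at least $1/2$. On this event the real run agrees with it, and each of those steps has an alarm. Substituting $k=\Theta(h)$ and the value of $\tau$ gives all three claims. □

### A.6 Proof of Proposition 5.9

Use the parametrization $w=\nu$ for every $\eta$. Then $b=\beta R^2$ and $\nu^*=u$, whose entries are at most $1/(pn)$. Put
$$\ell=\big\lceil\max\{40b/\varepsilon,\ 128(G/\varepsilon)^2\ln(2T)\}\big\rceil .$$
At each step the server draws $Y\sim Q_\ell$, plays $\hat Y$, and penalizes the revealed test.

Let $Z_t$ be the mean credit after step $t$. The test is fixed before $Y$ is drawn. So the conditional probability of an alarm at step $t$ is at most
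$$Q_\ell\big(F(\hat Y)>\varepsilon/4\big)=1-Z_t/Z_{t-1}\le\ln(Z_{t-1}/Z_t).$$
Inequality (9) holds with right side at most $1/(2T)$, so (10) holds after all $T$ steps. Summing over $t$, the expected number of alarms is at most $\mathbb E\ln(1/Z_T)\le(4\ell+1)h$. □
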